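\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\def\bs{\boldsymbol}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\Var{\mathrm{Var}}
\def\KL{\mathsf{D}}
\def\Ent{\mathsf{H}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Stability and Queue Lengths at the Shannon Limit of Gaussian Multiple Access Channels with
Finite Packet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study queues of $k$-bit packets served over a Gaussian multiple access channel with at least two
users, fixed powers, and constant or i.i.d.\ gains known to all terminals. A packet departs when
the receiver reproduces it correctly. Codes may use shared randomness and may depend in any causal
way on the global queue-length information. ParandehGheibi, M\'edard, Ozdaglar and Eryilmaz
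identified the stability region with the capacity region, by a converse in which the code does not
react to the queues. We find the exact order of the difference between the two regions when all
policies are allowed. The stability region is strictly larger for every $k$. As $k$ grows, the
excess has order $\sqrt{\log k/k}$ at each boundary point where no user is at its single-user
capacity, and order $\log k/k$ at the other boundary points. We then extend the comparison from
regions to queue lengths. For Poisson arrivals at $1-\epsilon$ times a point of the first kind, the
least mean queue length has order $1/(\epsilon+\sqrt{\log k/k})$ as $k\to\infty$ and
$\epsilon\to0$. In the interior of the sum-rate face, the heavy-traffic value $1/(2\epsilon)$ of
queueing theory is asymptotically exact if and only if $\epsilon\gg\sqrt{\log k/k}$.
\end{abstract}

\section{Introduction}
Queueing models of a multiple access channel (MAC) usually replace the physical layer by error-free
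bit pipes, whose rates a scheduler picks from the capacity region. Much is known in this model
about throughput and delay \cite{YC} and about heavy traffic \cite{Stolyar,ES}. How well it
describes a system with noise and actual codes is an old question \cite{TG,EH}. ParandehGheibi
\emph{et al.} \cite[Theorem 1]{PMOE} gave an answer at the level of regions. For a Gaussian MAC in
which wrongly decoded data stay in the queue, they identified the stability region with the
capacity region. Sayee and Mukherji \cite{SM} obtained such an identity for a class of scheduled
random codes in the limit of long messages.

A second line of work concerns feedback. Feedback enlarges the capacity region of the Gaussian MAC
\cite{Ozarow}, even if it is noisy \cite{LW}. For feedback of limited rate, Shaviv and Steinberg
\cite{SS} gave achievable regions, and Sarwate and Gastpar \cite{SG} showed that the gain vanishes
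with the feedback rate. A helper that has access to both messages can produce a gain of the order
of the square root of its rate \cite{NLE}, but the receiver has no such access.

The two subjects meet because a transmitter that watches the queues learns when the receiver
accepts packets. The converse in \cite{PMOE} applies Fano's inequality to a code that ignores this
information. It therefore does not bound all policies that use queue-length information. Nor does
an identity of regions tell us whether the bit-pipe model predicts the right queue lengths.

In this paper we address both points, for packets of $k$ bits, any number $M\ge2$ of users, and
constant or i.i.d.\ channel gains. As in \cite{PMOE}, powers are fixed, the gains are known to all
terminals, and decoding errors are detected. We allow shared randomness. Put
\begin{equation}\label{delta}
\delta_k=\sqrt{\log(1+k)/k}.
\end{equation}
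Theorem \ref{region} shows that the stability region extends beyond the capacity region by
$\Theta(\delta_k)$ at every boundary point where no user is at its single-user capacity, and by
$\Theta(\delta_k^2)$ at all other boundary points. So the identity of \cite{PMOE} holds over all
policies in the limit $k\to\infty$, and over all policies it fails for each finite $k$. Theorem
\ref{backlog} treats Poisson arrivals at $1-\epsilon$ times a point of the first kind, as
$k\to\infty$ and $\epsilon\to0$. The least mean queue length is $\Theta(1/(\epsilon+\delta_k))$
packets, and in particular it is finite at the Shannon limit itself. In the interior of the
sum-rate face, the bit-pipe prediction $1/(2\epsilon)$ is exact, including its constant, if and
only if $\epsilon/\delta_k\to\infty$.

The proofs use several known ideas. Signaling by departure times is in the spirit of \cite{AV}.
Repeating two users' symbols with opposite signs goes back to Ozarow \cite{Ozarow}, and the
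cancellation of opposite input correlations at the output also appears in \cite{YT}. Gaining a
square root by selecting among nearly equivalent signals is the mechanism of \cite{NLE}; in our
code the receiver makes the selection from its noisy outputs. Our converse is a wringing argument
\cite{Dueck,Ahlswede}, closest to that of Kosut \cite{Kosut} for two users. We wring by minimizing
an entropy functional, and we pass from entropies to variances by a perturbation familiar from
hypercontractivity \cite{AG}. Conditioning on correct decoding is as in \cite{TW}, and the link
between strong converses and low-rate side links is from \cite{KK}.

Section II defines the model and the class of policies. Section III compares the stability region
with the capacity region. Section IV treats queue lengths in heavy traffic, and Section V
concludes.

\section{System Model}
The users $\M=\{1,\ldots,M\}$, $M\ge2$, send to one receiver over the channel
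\begin{equation}
Y(t)=\sum_{i=1}^M\sqrt{H_i(t)}X_i(t)+Z(t),\qquad t=1,2,\ldots,
\end{equation}
where the $Z(t)$ are independent standard Gaussian variables. The gain vectors $\bs H(t)\in\R_+^M$
are i.i.d.\ over time, with $\E H_i(t)<\infty$ and $\Pr(\min_iH_i(t)>0)>0$. Constant positive gains
are a special case. User $i$ has power $P_i>0$. Logarithms are natural unless a base is shown. Write
\[
a_i(t)=H_i(t)P_i,\qquad s_S(t)=1+\sum_{i\in S}a_i(t),
\]
$s(t)=s_\M(t)$ and $f(S)=\frac12\E\log s_S(t)$. For any vector $\bs R$ let
$R_S=\sum_{i\in S}R_i$. The capacity region without power control is
\begin{equation}
C=\{\bs R\in\R_+^M:\ R_S\le f(S)\ \text{for all } S\subseteq\M\}.
\end{equation}

A packet consists of $k$ uniform bits, that is, $\kappa=k\log2$ nats, and different packets are
independent. At the start of slot $t$, user $i$ receives $A_i(t)$ packets. The vectors $\bs A(t)$
are i.i.d.\ with finite second moments, and the arrival rate in nats is
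$\lambda_i=\kappa\,\E A_i(t)$. If $D_i(t)$ packets depart in slot $t$, then
\[
Q_i(t)=Q_i(t-1)+A_i(t)-D_i(t),\qquad Q_i(0)=0.
\]
We write $A_i(t_0,t_1]$ and $D_i(t_0,t_1]$ for the sums over $t_0<t\le t_1$. All terminals share a
random seed. The seed, the arrival counts, the packet contents, the gains and the noise are
mutually independent.

\begin{definition}\label{policy}
[Policy] The public information in slot $t$ consists of the seed, the gains and arrival counts up
to slot $t$, and the departure counts before slot $t$. A policy chooses $X_i(t)$ as a function of
the public information and of the packets that user $i$ has received, subject to
\begin{equation}\label{power}
\E[X_i(t)^2\mid\bs H,\bs A]\le P_i\qquad\text{for all } i,t,
\end{equation}
where $\bs H$ and $\bs A$ denote the entire processes. From the public information and
$Y(1),\ldots,Y(t)$, the receiver then submits for each queue a possibly empty list of estimates of
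its oldest packets, in order. The longest correct initial part of the list departs, and $D_i(t)$ is
its length.
\end{definition}

Thus every terminal knows all queue lengths. Condition (\ref{power}) excludes power control based
on the gains or on the traffic. The departure rule is the ideal error detection used in
\cite{PMOE}.

\begin{definition}
[Stability Region] The region $\Lambda_k$ is the closure of the set of $\bs\lambda$ such that, for
every arrival law with these rates, some policy has $\limsup_{t\to\infty}\E Q_i(t)<\infty$ for all
$i$.
\end{definition}

Our outer bounds hold as soon as one arrival law with the given rates can be stabilized, so the
results are the same if ``every'' is replaced by ``some''.

\begin{definition}
[Boundary Point] A nonempty set $S$ is \emph{tight} at $\bs\lambda^*\in C$ if
$\lambda^*_S=f(S)$. A \emph{boundary point} is a point of $C$ with a tight set. It is
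\emph{regular} if no singleton is tight. Its \emph{excess} is
\[
e_k(\bs\lambda^*)=\sup\{x:\ (1+x)\bs\lambda^*\in\Lambda_k\}.
\]
The \emph{interior of the sum-rate face} consists of the boundary points whose only tight set is
$\M$.
\end{definition}

The interior of the sum-rate face is not empty. By strict concavity of the logarithm it contains
the point $\lambda_i^*=\frac12\E[\frac{a_i}{s-1}\log s]$, where the integrand is zero if $s=1$.
Throughout, constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the
channel and on $\bs\lambda^*$.

\section{Stability Region and Capacity Region at Finite Packet Size}
We begin with the classical bound that we use to control the queues.

\begin{lemma}\label{kingman}
(\emph{Kingman's bound} \cite{Kingman}) Let $V_1,V_2,\ldots$ be i.i.d.\ with negative mean and
finite variance. If $U_1=0$ and $0\le U_{j+1}\le(U_j+V_j)^+$, then
\[
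\sup_j\E U_j\le\frac{\Var V_1}{2|\E V_1|}.
\]
\end{lemma}

Let $g(x)=(1+x)\log(1+x)-x\log x$. This is the largest entropy of a nonnegative integer variable
with mean $x$. It is concave and increasing, and its tangent at $1/k$ gives
\begin{equation}\label{tangent}
g(x)\le x\log(1+k)+1/k.
\end{equation}
Our first result compares the two regions in every direction.

\begin{theorem}\label{region}
In the model of Section II, the following hold.

(i) For every $k\ge1$ we have $C\subseteq\Lambda_k$, and each $\bs\lambda\in\Lambda_k$ satisfies
\begin{equation}\label{outer}
\lambda_S\le f(S)+2\sqrt r+r,\qquad r=\sum_{i=1}^Mg(\lambda_i/\kappa),
\end{equation}
for all $S$. The term $2\sqrt r$ may be dropped if $|S|=1$. In particular, $\bigcap_k\Lambda_k=C$.

(ii) At a regular boundary point, $e_k(\bs\lambda^*)/\delta_k$ lies between two positive constants
for all $k\ge1$. In particular, $\Lambda_k\ne C$.

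(iii) At every other boundary point, $e_k(\bs\lambda^*)=\Theta(\delta_k^2)$ as $k\to\infty$.
\end{theorem}

We prove the inner bounds first and the outer bounds afterwards.

\subsection{A code with selective repetition}
Put $b=\lceil\log_2(k+1)\rceil$, $\ell=\lceil2^b/b\rceil$ and $d=b\ell$. Then
\begin{equation}\label{sizes}
k<2^b\le d\le4k,\qquad \ell\le4/\delta_k^2.
\end{equation}
A block of $n$ slots contains $\nu\ge0$ disjoint \emph{rounds} of $4d$ consecutive slots each. A
round begins with $b$ pairs of \emph{probe segments}, each segment of length $\ell$. It continues
with a \emph{window} of $d$ slots. It ends with $b$ \emph{repeat segments} of length $\ell$, one
for each pair. All slots of the block outside the repeat segments are called \emph{ordinary}.

From each pair, the receiver selects the segment with the smaller sum of $\xi(\tau)^2$, where
$\xi(\tau)=Y(\tau)/\sqrt{s(\tau)}$. For now, assume that the transmitters learn the $b$ selections
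during the window. If $t$ is the $j$-th slot of a repeat segment, its \emph{candidates}
$\tau_0(t),\tau_1(t)$ are the $j$-th slots of the two segments of the pair. Its \emph{partner}
$\tau$ is the candidate in the selected segment.

Let $\chi,\chi'$ be independent chi-square variables with $\ell$ degrees of freedom, and put
\[
\theta=1-\frac{\E\min\{\chi,\chi'\}}{\ell}=\frac{\E|\chi-\chi'|}{2\ell}.
\]
The difference $\chi-\chi'$ has the law of $2\langle\bs x,\bs y\rangle$ for independent standard
Gaussian vectors in $\R^\ell$. Since $\|\bs x\|_2\ge\|\bs x\|_1/\sqrt\ell$, we have
$\E|\langle\bs x,\bs y\rangle|=\sqrt{2/\pi}\,\E\|\bs x\|_2\ge2\sqrt\ell/\pi$. Hence
\begin{equation}\label{theta}
1\ge\theta\ge\frac{2}{\pi\sqrt\ell}\ge\frac{\delta_k}{\pi}.
\end{equation}

For each message of each user $i$, the seed supplies an independent sequence
$G_i(1),\ldots,G_i(n)$ of i.i.d.\ standard Gaussian variables. New sequences are drawn for every
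block. The ordinary rule is $X_i(t)=\sqrt{P_i}G_i(t)$, and only users 1 and 2, in repeat slots,
deviate from it. Write $u_i(t)=\sqrt{H_i(t)}X_i(t)$ and $a_0(t)=\min\{a_1(t),a_2(t)\}$. In a repeat
slot $t$ with partner $\tau$, let $\rho=\sqrt{a_0(\tau)a_0(t)}$. If $\rho=0$, the ordinary rule is
used. Otherwise, for $i=1,2$,
\begin{align}
u_i(t)={}&\frac{(-1)^i\rho}{\sqrt{a_i(\tau)}}\,G_i(\tau)\nonumber\\
&+\Big(a_i(t)-\frac{\rho^2}{a_i(\tau)}+\frac{\theta\rho^2}{s(\tau)}\Big)^{1/2}G_i(t).
\label{repeat}
\end{align}
The root is real because $\rho^2/a_i(\tau)\le a_0(t)\le a_i(t)$. Selecting weak segments saves
power, and the term with $\theta$ spends the saving. The opposite signs keep the new output
independent of the old one. For $\nu=0$ we get the usual Gaussian code, which we call the
\emph{plain code}.

Let $\gamma(t)=a_0(t)/s(t)\le1/2$ and
$\Gamma=\frac15\E[\gamma(1)\min\{\gamma(2),\gamma(3)\}]>0$. Define
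\[
I_S=\begin{cases}nf(S)+\Gamma\nu d\,\delta_k,&S\supseteq\{1,2\},\\
(n-\nu d)f(S),&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{code}
The code satisfies $\E[X_i(t)^2\mid\bs H]=P_i$ for all messages. Let user $i$ have a message of
$L_i$ nats, and let $0<\eta\le1$. If $L_S\le I_S-n\eta$ for all nonempty $S$, there is a decoder
whose error probability is the same for all messages and is at most $c^{-1}e^{-cn\eta^2}$. Here
$c>0$ depends only on the channel.
\end{lemma}
\begin{IEEEproof}
Condition on the gains. If we insert a fixed list of selections into (\ref{repeat}), all signals
are jointly Gaussian. For $i=1,2$, the variable $u_i(t)$ then has variance
$a_i(t)+\theta\rho^2/s(\tau)$, has covariance $(-1)^i\rho$ with $u_i(\tau)$, and is uncorrelated
with all other signals. Hence it equals $(-1)^i\rho\,\xi(\tau)/\sqrt{s(\tau)}$ plus a centered term
of variance $a_i(t)-(1-\theta)\rho^2/s(\tau)$ that is independent of the ordinary outputs. Given
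that the fixed list is the one actually selected, $\xi(\tau)^2$ has mean $1-\theta$ by symmetry.
So $u_i(t)^2$ has conditional mean $a_i(t)$, which proves the power claim.

Let $\mathcal T_S$ be the set of all slots if $S\supseteq\{1,2\}$, and the set of ordinary slots
otherwise. Put $v_S(t)=s_S(t)$ in ordinary slots and $v_S(t)=s_S(t)+2\theta\rho^2/s(\tau)$ in
repeat slots. For fixed selections, the covariances $-\rho$ and $\rho$ cancel. Therefore
\begin{equation}\label{white}
\begin{gathered}
u_S(t),\ t\in\mathcal T_S,\ \text{are independent}\\
\text{with laws }\mathcal N(0,v_S(t)-1).
\end{gathered}
\end{equation}
Let $\xi_S(t)=(u_S(t)+Z(t))/\sqrt{v_S(t)}$. If $S\supseteq\{1,2\}$, the same cancellation shows
that, for fixed selections, the $\xi_S(t)$ of the repeat slots are independent of all the
$\xi(\tau)$ and $\xi_S(\tau)$ of the ordinary slots. The actual selections are functions of the
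latter variables. So also with the actual selections, and for every $S$, the $\xi_S(t)$,
$t\in\mathcal T_S$, are i.i.d.\ standard Gaussian.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For a message tuple $\bs m$, compute the signals
$u_i(t;\bs m)$ with the actual selections and put
\[
\imath_S(\bs m)=\sum_{t\in\mathcal T_S}\log
\frac{\varphi_1\big(Y(t)-u_\M(t;\bs m)\big)}
{\varphi_{v_S(t)}\big(Y(t)-u_{\M\setminus S}(t;\bs m)\big)}.
\]
The decoder looks for a unique $\bs m$ with $\imath_S(\bs m)\ge L_S+n\eta/5$ for all nonempty $S$.
Any other outcome counts as an error. By symmetry, the error probability does not depend on the
messages.

Suppose that $\bs m$ differs from the sent tuple exactly on $S$. Its sequences for the users in $S$
are independent of the outputs and the selections. Averaging over these sequences and using
(\ref{white}) gives $\E e^{\imath_S(\bs m)}=1$. By Markov's inequality and the union bound, some
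such tuple passes the test with probability at most $e^{-n\eta/5}$.

For the sent tuple,
\[
\imath_S=\frac12\sum_{t\in\mathcal T_S}
\Big(\log s_S(t)+\log\frac{v_S(t)}{s_S(t)}+\xi_S(t)^2-Z(t)^2\Big).
\]
We have $\log(1+x)\ge2x/3$ on $[0,1/2]$. So in a repeat slot, by (\ref{theta}),
\begin{align*}
\frac12\log\frac{v_S(t)}{s_S(t)}&\ge\frac12\log\big(1+2\theta\gamma(t)\gamma(\tau)\big)\\
&\ge\frac{\delta_k}{5}\gamma(t)\min\{\gamma(\tau_0(t)),\gamma(\tau_1(t))\}.
\end{align*}
Now remove the conditioning on the gains. After this substitution, $\imath_S$ is bounded below by
four sums whose means add up to $I_S$. Each of the first three has at most $n$ independent
nonnegative terms with bounded second moments; for the second sum, note that the triples
$(t,\tau_0(t),\tau_1(t))$ are disjoint. By Chernoff's bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
each falls $n\eta/5$ below its mean with probability at most $e^{-c'n\eta^2}$. The chi-square tail
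bound gives the same estimate for the fourth sum. A union bound over $S$ finishes the proof.
\end{IEEEproof}

\subsection{Achievability}
Fix a regular boundary point $\bs\lambda^*$. For any two sets,
\[
s_Ss_{S'}-s_{S\cup S'}s_{S\cap S'}=a_{S\setminus S'}\,a_{S'\setminus S}.
\]
If neither contains the other, it follows that
\[
f(S)+f(S')>f(S\cup S')+f(S\cap S')\ge\lambda^*_S+\lambda^*_{S'},
\]
so they are not both tight. The tight sets thus form a chain. Its smallest member has at least two
users, and we relabel so that \emph{every tight set contains $\{1,2\}$}. Also $\lambda_1^*>0$,
because a tight $S$ gives $\lambda_1^*\ge f(S)-f(S\setminus\{1\})$.

The next lemma conveys the selections through the departure times of user 1.

\begin{lemma}\label{batch}
There are positive constants $c_1,\zeta,K$ with the following property. Let $k\ge1$, let $T\ge Kk$
be even, and let $\bs N$ be a vector of nonnegative integers such that $\bs R=\kappa\bs N/T$
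satisfies
\begin{equation}\label{admissible}
\bs R\in(1+c_1\delta_k)C,\qquad\|\bs R-\bs\lambda^*\|_\infty\le\zeta.
\end{equation}
Consider a batch that consists of at most $N_i$ oldest packets of each user $i$. There are a
procedure of $T$ slots that obeys (\ref{power}), and an event on which it removes the whole batch,
provided that the batch has at least $N_1/4$ packets of user 1. Given the arrival process and the
history before the procedure, this event has a probability that depends only on $(k,\bs N,T)$ and
is at least $1-Ke^{-T/(Kk)}$.
\end{lemma}
\begin{IEEEproof}
Choose $\alpha\le\min\{1/16,\lambda_1^*/4\}$ and $\zeta\le\lambda_1^*/2$ so small that
\[
\lambda^*_S+M\zeta\le(1-5\alpha)f(S)
\]
for all nonempty $S\not\supseteq\{1,2\}$. Take $c_1\le1/4$ and $K\ge2/\alpha$. Put
$\sigma=c_1\delta_k$, $n=T/2$ and $\nu=\lfloor\alpha n/k\rfloor$. By (\ref{sizes}),
$\alpha n/2\le\nu d\le4\alpha n$, so $\nu$ rounds fit into $n$ slots. Also
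$N_1\ge n\lambda_1^*/k\ge4\nu$.

Pad the data of user $i$ with zeros to $kN_i$ bits. The first $n$ slots carry the first
$\lfloor(1-2\sigma)kN_i/2\rfloor$ bits of each user by the plain code. These include the first
$\nu$ packets of user 1. The last $n$ slots carry the other bits by the code with $\nu$ rounds.

In the first block, $L_S/n\le(1-2\sigma)R_S\le(1-\sigma)f(S)$. In the second,
$L_S/n\le(1+2\sigma)R_S+M/n$. There the margin $(I_S-L_S)/n$ is at least
\[
\begin{cases}\Gamma\alpha\delta_k/2-4\sigma f(\M)-M/n,&S\supseteq\{1,2\},\\
(\alpha-2\sigma)f(S)-M/n,&\text{otherwise.}\end{cases}
\]
We have $M/n\le3M\delta_k/K$. So for small $c_1$ and large $K$, Lemma \ref{code} applies to both
blocks with $\eta$ a fixed positive multiple of $\delta_k$. Our event is that the first block is
decoded correctly, and that the second would be if the transmitters were told the selections. Since
$\delta_k^2\ge(\log2)/k$, it has the stated probability after $K$ is increased.

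The receiver submits nothing during the first block. In round $j$ of the second block it submits
its estimate of the $j$-th packet of user 1 in the batch, if there is one. It does so in a single
slot of the window, whose position encodes the $b$ selections. This is possible since $2^b\le d$.
If a packet departs, the transmitters read off the selections. Otherwise they send zero in the
repeat slots of that round. Hence each input is either zero or the input of Lemma \ref{code}, and
(\ref{power}) holds even when there are errors. In the last slot the receiver submits its estimates
of the rest of the batch. On our event, and with at least $N_1/4\ge\nu$ packets of user 1, every
submission is correct and every selection is conveyed.
\end{IEEEproof}

The lemma remains true if $c_1$ or $\zeta$ is decreased. From now on we take
$c_1\le\min\{1/4,\zeta/(2\|\bs\lambda^*\|_\infty)\}$ and write $\sigma=c_1\delta_k$.

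\begin{IEEEproof}[Proof of the inner bounds in Theorem \ref{region}]
Divide time into frames of $T$ slots. In each frame run a fixed procedure on the at most $N_i$
oldest packets of user $i$ that arrived before the frame. Let $\bs A^{(j)}$ count the arrivals in
frame $j$. For each procedure below, the whole batch of frame $j+1$ departs on an event
$\mathcal S_j$, and the pairs $(\bs A^{(j)},1_{\mathcal S_j})$ are i.i.d. Put
$V_{i,j}=A_i^{(j)}-N_i1_{\mathcal S_j}$. Let $U_{i,j}$ count the packets of user $i$ that arrived
before frame $j$ and remain at its end. Then $U_{i,j+1}\le(U_{i,j}+V_{i,j})^+$. If $\E V_{i,1}<0$,
Lemma \ref{kingman} gives
\begin{equation}\label{frame}
\sup_t\E Q_i(t)\le\frac{\Var V_{i,1}}{2|\E V_{i,1}|}+\frac{2\lambda_iT}{\kappa}.
\end{equation}
A user with $\lambda_i=0$ always has an empty queue.

(i) Let $\bs\lambda\in(1-\epsilon)C$ with $0<\epsilon<1$. Use the plain code with
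$N_i=\lfloor(1+\epsilon)\lambda_iT/\kappa\rfloor$, and let $\mathcal S_j$ be correct decoding. By
Lemma \ref{code}, $\Pr(\mathcal S_j)\to1$ as $T\to\infty$, so (\ref{frame}) applies for large $T$.

(ii) Let $\bs\lambda=(1-\epsilon)\bs\lambda^*$ with $-\sigma<\epsilon\le1/4$. Use Lemma \ref{batch}
with $N_i=\lfloor(1+\sigma)\lambda_i^*T/\kappa\rfloor$, which satisfies (\ref{admissible}) when
$T/\kappa$ is large. Let $\mathcal S_j$ be the intersection of $\{A_1^{(j)}\ge N_1/4\}$ with the
event of the lemma for frame $j+1$. With $p=1-\Pr(\mathcal S_j)$,
\begin{equation}\label{drift}
-\E V_{i,1}\ge(\epsilon+\sigma)\lambda_i^*T/\kappa-1-pN_i.
\end{equation}
Since $\E A_1^{(j)}\ge N_1/2$, the law of large numbers and the lemma give $p\to0$ as $T\to\infty$.
So (\ref{frame}) applies for large $T$, and $e_k(\bs\lambda^*)\ge c_1\delta_k$.

(iii) Let $\bs\lambda^*$ be any boundary point, $\bs R=(1-\epsilon)\bs\lambda^*$ with
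$0<\epsilon<1$, and $h=\lfloor\frac12\log_2k\rfloor$. A frame has two blocks of $n$ slots, both
with the plain code. The first carries $\lfloor nR_i/((k-h)\log2)\rfloor$ packets of user $i$
without their last $h$ bits. The second carries $\lfloor nR_i/\kappa\rfloor$ further packets in
full. During the second block, the receiver tries the $2^h\le\sqrt k$ completions of each shortened
packet, one per slot, until the packet departs. For large $k$ this takes fewer than $n$ slots. It
submits the full packets in the last slot. As $n\to\infty$, both blocks are decoded correctly with
probability tending to one, and $\kappa N_i/T$ tends to a limit of at least $(1+h/(2k))R_i$. Using
(\ref{frame}) and letting $\epsilon\to0$, we get $e_k(\bs\lambda^*)\ge h/(2k)$, which has order
$\delta_k^2$.
\end{IEEEproof}

The small gain in (iii) comes from guessing against ideal error detection. The larger gain in (ii)
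uses no guessing: with high probability, every estimate submitted in a frame is correct.

\subsection{Converse}
Conditioning on the departure times makes the users' data dependent. The following lemma bounds
the benefit of this dependence.

\begin{lemma}\label{wring}
Let $W=(W_i)_{i\in S}$ have independent components, each uniform on a finite set. Let
$\bs x_i(W_i)\in\R^n$ and $\bs Y=\sum_i\bs x_i(W_i)+\bs Z$, where $\bs Z$ is standard Gaussian and
independent of $W$. Let $V$ be a function of $W$ that is uniform on $e^L$ values. Suppose that $V$
equals a fixed function of $\bs Y$ on an event $\mathcal E$ of positive probability determined by
$(W,\bs Z)$. Then for all $\eta>0$ and $s_1,\ldots,s_n\ge1$,
\begin{align}
L\le{}&\Big(1+\frac1\eta\Big)\log\frac1{\Pr(\mathcal E)}
+\sum_{t=1}^n\Big(\frac12\log s_t+\eta\Big)\nonumber\\
&+\sum_{t=1}^n\beta_t\Big(\sum_i\E[x_{it}^2\mid\mathcal E]-(s_t-1)\Big),\label{wringbound}
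\end{align}
where $\beta_t=(1+\eta)^2/(2s_t+2\eta(s_t-1))$.
\end{lemma}
\begin{IEEEproof}
Let $\pi^0$ be the law of $W$, let $p_w=\Pr(\mathcal E\mid W=w)$, and let
$J(w)=\sum_t\beta_t\sum_ix_{it}(w_i)^2$. Write $\KL$ for relative entropy and $\Ent$ for entropy.
For a law $\pi$ on $\{w:p_w>0\}$ with marginals $\pi_i$, define
\begin{align*}
\Phi(\pi)={}&\Big(1+\frac1\eta\Big)\Big(\KL(\pi\|\pi^0)+\E_\pi\log\frac1{p_W}\Big)\\
&-\frac1\eta\sum_i\KL(\pi_i\|\pi_i^0)+\E_\pi J.
\end{align*}
This is a continuous function on a simplex. Let $\pi$ be a minimizer. Since $\pi^0$ is a product,
$\sum_i\KL(\pi_i\|\pi_i^0)\le\KL(\pi\|\pi^0)$. Comparing $\pi$ with the law
$\pi^0(w)p_w/\Pr(\mathcal E)$ of $W$ given $\mathcal E$, we obtain
\begin{align}
&\KL(\pi\|\pi^0)+\Big(1+\frac1\eta\Big)\E_\pi\log\frac1{p_W}+\E_\pi J\nonumber\\
&\quad\le\Phi(\pi)\le\Big(1+\frac1\eta\Big)\log\frac1{\Pr(\mathcal E)}+\E[J\mid\mathcal E].
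\label{compare}
\end{align}

Minimality also makes the users nearly uncorrelated. If $\E_\pi h(W)=0$, the second derivative of
$\Phi(\pi(1+zh))$ at $z=0$ is nonnegative. This reads
\[
\sum_i\E_\pi\big[(\E_\pi[h\mid W_i])^2\big]\le(1+\eta)\E_\pi h^2.
\]
Apply it to $h_t=\sum_ih_{it}$, where $h_{it}=x_{it}-\E_\pi x_{it}$. Since
$\E_\pi h_t^2=\sum_i\E_\pi[h_{it}\E_\pi[h_t\mid W_i]]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{variance}
\E_\pi h_t^2\le(1+\eta)\sum_i\E_\pi x_{it}^2.
\end{equation}

Now draw $W$ from $\pi$, and draw $\bs Z$ from its original law conditioned on $W$ and
$\mathcal E$. Mark quantities under this law by a tilde. The conditional density of $\bs Z$ is at
most $1/p_W$ times the standard Gaussian density, and $V$ is a function of $\bs Y$. By data
processing,
\[
L-\KL(\pi\|\pi^0)\le\tilde\Ent(V)\le\tilde I(W;\bs Y).
\]
Bound the mutual information with the reference output law
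$\prod_t\mathcal N(\sum_i\E_\pi x_{it},s_t)$. This gives
\begin{equation}\label{golden}
\tilde I(W;\bs Y)\le\E_\pi\log\frac1{p_W}+\sum_t\Big(\frac12\log s_t+\tilde\E\psi_t\Big),
\end{equation}
where $\psi_t=(h_t+Z_t)^2/(2s_t)-Z_t^2/2$. By Jensen's inequality and the density bound,
\[
\tilde\E\Big[\sum_t\psi_t\,\Big|\,W\Big]\le\frac1\eta\log\frac1{p_W}
+\frac1\eta\sum_t\log\E_Z\,e^{\eta\psi_t},
\]
where $\E_Z$ averages over a standard Gaussian $Z_t$ with $W$ fixed. With $y_t=1-1/s_t\in[0,1)$,
the Gaussian integral is
\[
\frac1\eta\log\E_Z\,e^{\eta\psi_t}=-\frac{\log(1+\eta y_t)}{2\eta}+\frac{\beta_th_t^2}{1+\eta}.
\]
Using $\log(1+x)\ge x/(1+x)$, we find
\[
\beta_t(s_t-1)-\frac{\log(1+\eta y_t)}{2\eta}\le\frac{\eta(2+\eta)y_t}{2(1+\eta y_t)}\le\eta.
\]
Insert these estimates and (\ref{variance}) into (\ref{golden}). It follows that $L$ is at most
the left side of (\ref{compare}) plus $\sum_t(\frac12\log s_t+\eta-\beta_t(s_t-1))$. Now
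(\ref{compare}) gives (\ref{wringbound}).
\end{IEEEproof}

We apply this to an arbitrary time interval and conditionally on the arrivals, since Section IV
needs this form.

\begin{lemma}\label{window}
For every policy, nonempty $S$, $\eta>0$ and interval $(t_0,t_1]$ of length $n$, almost surely
\begin{align*}
&\kappa\big(A_S(t_0,t_1]-\E[Q_S(t_1)\mid\bs A]\big)\le n\big(f(S)+\eta\big)\\
&\qquad+\Big(1+\frac1\eta\Big)n\sum_{i=1}^Mg\Big(\frac{\E[D_i(t_0,t_1]\mid\bs A]}{n}\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $i\in S$, let $W_i$ be the contents of the packets that reach user $i$ in the interval. Let
$\Omega$ consist of the seed, $\bs H$, $\bs A$, the noise up to $t_0$, the contents of all packets
that arrived by $t_0$, and the contents of all packets of the users outside $S$. Given $\Omega$,
the $W_i$ are independent and uniform, and the noise in the interval is independent of them. Let
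$F$ be the list of all departure counts in the interval.

Fix $\Omega$ and a value $\phi$ of $F$ with positive conditional probability. Let $\bs x_i(W_i)$
be the signal $\sqrt{H_i(t)}X_i(t)$ that user $i$ would produce in the interval if it were shown
the counts $\phi$. Let $V$ be the part of $W$ that departs according to $\phi$. Its length $L$ in
nats is determined by $(\Omega,\phi)$, and
\[
L\ge\kappa\big(A_S(t_0,t_1]-Q_S(t_1)\big)\quad\text{on }\mathcal E=\{F=\phi\}.
\]
On $\mathcal E$, the inputs of the users outside $S$ are determined by $(\Omega,\phi)$. So the
receiver's submissions are a fixed function of $\sum_{i\in S}\bs x_i(W_i)+\bs Z$. Departing packets
equal their estimates, so the same is true of $V$.

Apply Lemma \ref{wring} with $s_t=s_S(t)$, and average over $F$ and $\Omega$ given $\bs A$. Each
$\beta_t$ is a bounded function of the gains, so the last sum in (\ref{wringbound}) has nonpositive
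mean by (\ref{power}). The mean of $\log(1/\Pr(\mathcal E))$ is at most the entropy of $F$ given
the value of $\bs A$. This entropy is at most $\sum_{i,t}g(\E[D_i(t)\mid\bs A])$, and concavity of
$g$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the outer bounds in Theorem \ref{region}]
Consider a stabilizing policy. Take expectations in Lemma \ref{window} for the interval $(0,n]$,
and use Jensen's inequality and $\E D_i(0,n]\le n\lambda_i/\kappa$. Dividing by $n$ and letting
$n\to\infty$ gives
\[
\lambda_S\le f(S)+\eta+(1+1/\eta)r.
\]
Optimizing over $\eta$ gives (\ref{outer}).

For $S=\{i\}$, keep the notation of the last proof. The outputs, $F$ and $\Omega$ determine the
departed packets, so
\[
\kappa\,\E D_i(0,n]\le I\big(W_i;Y(1),\ldots,Y(n),F\mid\Omega\big).
\]
Expand the right side by the chain rule in the order $Y(1),\bs D(1),Y(2),\ldots$. The other users'
inputs in slot $t$ are determined by $\Omega$ and the earlier departures. By (\ref{power}) and the
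Gaussian maximum entropy bound, the term of $Y(t)$ is therefore at most $f(\{i\})$. The terms of
the $\bs D(t)$ add up to at most $\sum_t\Ent(\bs D(t))\le nr$. Hence $\lambda_i\le f(\{i\})+r$.
Both bounds pass to the closure.

We have $r\le Mg(\lambda_\M/\log2)$, and $g$ grows logarithmically. So (\ref{outer}) with $S=\M$
bounds $\lambda_\M$ on $\Lambda_k$ uniformly in $k$. Then (\ref{tangent}) gives $r=O(\delta_k^2)$
uniformly on $\Lambda_k$. Applying the bounds to a tight set of $\bs\lambda^*$ shows that
$e_k(\bs\lambda^*)=O(\delta_k)$, and that $e_k(\bs\lambda^*)=O(\delta_k^2)$ if a singleton is
tight.
\end{IEEEproof}

\section{Queue Lengths in Heavy Traffic}
In this section the $A_i(t)$ are independent Poisson variables, and
$\bs\lambda=(1-\epsilon)\bs\lambda^*$ for a boundary point $\bs\lambda^*$.

\begin{definition}
[Optimal Queue Length] The least mean number of packets in the system is
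\[
q_k(\epsilon)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E Q_\M(t),
\]
where the infimum is over all policies.
\end{definition}

If the channel is replaced by one pooled bit pipe of rate $f(\M)$, a point on the sum-rate face
gives an M/D/1 queue with load $1-\epsilon$. Its mean length is asymptotic to $1/(2\epsilon)$, and
is infinite at $\epsilon=0$. The next theorem says when this prediction is right for the noisy
channel.

\begin{theorem}\label{backlog}
Let the arrivals be Poisson and let $\bs\lambda^*$ be a regular boundary point. There are constants
$c_1,c_2>0$ such that the following hold as $k\to\infty$, for every sequence
$\epsilon=\epsilon(k)\ge0$ that tends to zero.

(i) $q_k(\epsilon)=\Theta\big(1/(\epsilon+\delta_k)\big)$. In particular,
$q_k(0)=\Theta(\sqrt{k/\log k})$.

(ii) If $\bs\lambda^*$ is in the interior of the sum-rate face, then
\begin{equation}\label{sandwich}
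\frac{1-o(1)}{2(\epsilon+c_2\delta_k)}\le q_k(\epsilon)\le
\frac{1+o(1)}{2(\epsilon+c_1\delta_k)}.
\end{equation}
Consequently, $2\epsilon\,q_k(\epsilon)\to1$ if and only if $\epsilon/\delta_k\to\infty$.
\end{theorem}
\begin{IEEEproof}
Take $c_1$ and $\sigma=c_1\delta_k$ as in Section III, and put $\Delta=\epsilon+\sigma$, so that
$\Delta\to0$.

\emph{Upper bound in (i).} Use the frame policy from the proof of Theorem \ref{region}(ii). Let
$\lambda_{\min}$ be the smallest positive coordinate of $\bs\lambda^*$. Let $T$ be the smallest
even integer with $x=T/\kappa\ge3/(\Delta\lambda_{\min})$. Lemma \ref{batch} and the Poisson tail
bound give $p=O(e^{-cx})$ for a constant $c>0$. For large $k$, (\ref{drift}) then gives
$-\E V_{i,1}\ge1$ whenever $\lambda_i^*>0$. Also
$\Var V_{i,1}\le2\lambda_ix+2pN_i^2=O(x)$. By (\ref{frame}), $q_k(\epsilon)=O(x)=O(1/\Delta)$.

\emph{Upper bound in (ii).} We pool the users by serving packets in their global order of arrival.
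Using the seed, give the packets of slot $t$ independent uniform time stamps in $(t-1,t]$, sorted
within each queue. The stamps form a Poisson process of rate $\mu=(1-\epsilon)f(\M)/\kappa$. The
owners of successive packets are i.i.d.\ with probabilities $\lambda_i^*/f(\M)$, independently of
the stamps. Group consecutive packets into batches of $N=\lceil\Delta^{-1/2}\rceil$, and serve the
batches one at a time.

Let $T$ be the smallest even integer that is at least $\kappa N/((1+\sigma)f(\M))$. Choose
$\zeta'\le\zeta$ so small that $\|\bs R-\bs\lambda^*\|_\infty\le\zeta'$ implies $R_S\le f(S)$ for
all $S\ne\M$. Call a batch with $N_i$ packets of user $i$ \emph{typical} if $\bs R=\kappa\bs N/T$
lies in this neighborhood. A typical batch satisfies (\ref{admissible}). The mean of $\bs R$ tends
to $\bs\lambda^*$, so by Hoeffding's inequality a batch is atypical with probability $O(e^{-cN})$.

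Service begins with $T$ slots, in which we run the procedure of Lemma \ref{batch} if the batch is
typical and stay silent otherwise. Packets of the batch remain after these slots with probability
$p=O(e^{-cN})$. While any remain, we send them with the plain code of length
$T'=\lceil2\kappa N/\min_if(\{i\})\rceil$. By Lemma \ref{code}, each such attempt succeeds with
conditional probability at least $1/2$ for large $k$. Each batch uses new contents, codebooks, gains
and noise, so the service times $B_j\ge T$ are i.i.d.\ and independent of the stamps. Comparison
with a geometric variable gives
\[
\E B_j\le T+2pT',\qquad\Var B_j\le6pT'^2.
\]

Let $\tau_j$ be the last stamp of batch $j$. Put $z_1=\tau_1$ and
$z_{j+1}=\max\{\tau_{j+1},z_j+B_j\}$. Since the $B_j$ are integers, batch $j$ can be served in the
$B_j$ slots that follow slot $\lceil z_j\rceil$. The scaled waiting times $U_j=\mu(z_j-\tau_j)$
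satisfy $U_{j+1}=(U_j+V_j)^+$ with
\[
V_j=\mu B_j-\mu(\tau_{j+1}-\tau_j).
\]
The variable $\mu(\tau_{j+1}-\tau_j)$ has mean and variance $N$. Moreover
$\mu T\le N(1-\epsilon)/(1+\sigma)+2\mu$, $\mu T'=O(N)$ and $\mu=O(1/k)=o(\Delta)$. Hence
\[
-\E V_j\ge(1-o(1))N\Delta,\qquad\Var V_j=N+o(1).
\]
Lemma \ref{kingman} gives $\E U_j\le(1+o(1))/(2\Delta)$, uniformly in $j$. A packet waits for its
batch to fill, then for service to begin, and then for service to end. So its expected time in the
system is at most a number $\omega$ with
\[
\mu\omega=N+\frac{1+o(1)}{2\Delta}+\mu+\mu\E B_1=\frac{1+o(1)}{2\Delta}.
\]
Finally, $\sum_{t\le n}Q_\M(t)$ is at most the total time in the system of the first $m$ packets
plus $n(A_\M(0,n]-m)^+$. Take $m=\lceil(1+\eta)\mu n\rceil$, so that $\E(A_\M(0,n]-m)^+\to0$.
Letting $n\to\infty$ and then $\eta\to0$ gives $q_k(\epsilon)\le\mu\omega$.

\emph{Lower bounds.} We prove the left inequality of (\ref{sandwich}) at every boundary point. This
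also gives the lower bound in (i). Let $S$ be tight, fix any policy, and put
$\bar Q(t)=\E[Q_\M(t)\mid\bs A]$. Apply Lemma \ref{window} to $(t-n,t]$ with $\eta=\delta_k$. Use
$1+1/\eta\le2/\delta_k$, the bound (\ref{tangent}), and
$D_\M(t-n,t]\le Q_\M(t-n)+A_\M(t-n,t]$. After division by $\kappa$, we get
\begin{equation}\label{path}
\bar Q(t)+3\delta_k\bar Q(t-n)\ge\Xi(t,n),
\end{equation}
where
\begin{align*}
\Xi(t,n)={}&A_S(t-n,t]-3\delta_kA_\M(t-n,t]\\
&-\frac n\kappa\big(f(S)+4M\delta_k\big).
\end{align*}
Let $c_2=(3f(\M)+4M)/f(S)$ and $\Delta'=\epsilon+c_2\delta_k$. Then
$\E\,\Xi(t,n)\ge-nf(S)\Delta'/\kappa$.

Fix $0<x_1<\cdots<x_m$ and put $n_j=\lfloor x_j\kappa/(f(S)\Delta'^2)\rfloor$. For $t\ge n_m$,
inequality (\ref{path}) holds for all these lags at once. Therefore
\[
\E Q_\M(t)+3\delta_k\sum_{j=1}^m\E Q_\M(t-n_j)\ge\E\max_j\Xi(t,n_j)^+.
\]
The right side depends neither on $t$ nor on the policy. Averaging over $t$ and taking the infimum
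over policies gives
\[
(1+3m\delta_k)\,q_k(\epsilon)\ge\E\max_j\Xi(t,n_j)^+.
\]
The variable $A_S(t-n_j,t]$ is Poisson with mean $(1+o(1))x_j/\Delta'^2$, and the variance of
$3\Delta'\delta_kA_\M(t-n_j,t]$ tends to zero. By the central limit theorem for the independent
increments, the centered variables $\Delta'(\Xi(t,n_j)-\E\,\Xi(t,n_j))$ converge jointly in law to
$\mathcal B(x_j)$, where $\mathcal B$ is a standard Brownian motion. Also
$\Delta'\,\E\,\Xi(t,n_j)\ge-x_j$. Fatou's lemma gives
\[
\liminf_{k\to\infty}\Delta'q_k(\epsilon)\ge\E\max_j\big(\mathcal B(x_j)-x_j\big)^+.
\]
Let the points $x_j$ increase to a dense subset of $(0,\infty)$. The right side then tends to
$\E\sup_{x\ge0}(\mathcal B(x)-x)=1/2$, because this supremum is exponential with parameter 2.

This proves (\ref{sandwich}). If $\epsilon/\delta_k\to\infty$, both of its sides are asymptotic to
$1/(2\epsilon)$. Otherwise $\epsilon/\delta_k$ is bounded along a subsequence, and there the upper
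bound keeps $2\epsilon\,q_k(\epsilon)$ away from one.
\end{IEEEproof}

\section{Conclusion}
We compared the information theoretic and queueing descriptions of the Gaussian MAC with fixed
powers and constant or i.i.d.\ gains, over all policies that see the queue lengths. At regular
boundary points, the scale $\sqrt{\log k/k}$ governs the comparison. It is the order by which the
stability region exceeds the capacity region. For Poisson arrivals in the interior of the sum-rate
face, it is also the gap to capacity at which the heavy-traffic formula of the bit-pipe model stops
being exact.

The leading constant of the excess remains open, as does the exact queue length when $\epsilon$ has
order $\delta_k$ or less. Our policies are designed for a known arrival rate and a known law of the
gains. The converses use only stationarity of the gains, but we have proved achievability only for
gains that are i.i.d.\ over time.

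\end{document}
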